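# Stability and Agreement of the Winners in the Ordered One-Dimensional Kohonen Algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two runs of the ordered one-dimensional Kohonen algorithm that receive the same stimuli can converge to the same limit and still choose different winners infinitely often. We determine when this happens. We assume that the mean differential equation has a single equilibrium, with an irreducible Jacobian and stability exponent $\lambda>0$, and that the stimuli have a bounded density, positive and Lipschitz near the cell boundaries at equilibrium. For the learning rate $c/(n+n_0)$ there are two thresholds $1/\rho<1/\lambda$, where $\rho$ is the smallest mean neighborhood weight of a neuron. The known finite-time stability of the winner extends to all times if and only if $c>1/\rho$. In that case all ordered initial states together produce only finitely many winner sequences. These sequences almost surely coincide from some time on if and only if $c\ge1/\lambda$. The probability of a disagreement after time $n$ has exact order $1/\log n$ at $c=1/\lambda$, and $n^{1-c\lambda}$ above it. The lower bound is proved in a form that covers every non-increasing, non-summable rate of order $O(1/n)$.

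## 1. Introduction

We first recall the algorithm. There are $N\ge2$ neurons with weights $X_i^n\in[0,1]$, and a neighborhood function $1=\gamma_0\ge\gamma_1\ge\dots\ge0$. At time $n$ a stimulus $v_n$ is presented, a neuron $w_n$ whose weight is nearest to $v_n$ is declared the *winner*, and

$$X_i^{n+1}=X_i^n+\varepsilon_n\gamma_{|i-w_n|}(v_n-X_i^n),\qquad n=0,1,\dots\tag{1}$$

The stimuli are i.i.d. with a bounded density $p$ on $[0,1]$. The learning rate $\varepsilon_n\in(0,1)$ is non-increasing, with $\sum\varepsilon_n=\infty$ and $\sum\varepsilon_n^2<\infty$. We put $t_n=\sum_{k<n}\varepsilon_k$.

Sadeghi [10] obtains a result on independence from the initial state in each of the two phases of learning.

1. *Self-organization.* Up to any fixed time, nearby initial states have the same winners [10, proof of Lemma 1]. This stability of the winner is the source of his uniform lower bound on the probability of ordering.

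2. *Convergence.* Under regularity assumptions, the ordered weights converge a.s. whenever the mean differential equation has a unique equilibrium [10, Theorem 2]. See [4, 9, 3, 2] for related theorems and [5] for a survey.

The winners are the labels that the algorithm assigns to the data, so two improvements suggest themselves. Does the stability of the winner last for ever? Do the winners, like the weights, eventually forget the initial state? To our knowledge neither question has been treated. Convergence does not answer them, because stimuli keep falling arbitrarily close to the cell boundaries.

We answer both under assumptions (H1) and (H2) of section 2.1. They hold, for example, for uniform or strictly log-concave stimuli, two neighbors and $N\ge4$. Run the algorithm from all increasingly ordered initial states with the same stimuli, and let $T$ be the last time at which two runs have different winners. For $\varepsilon_n=c/(n+n_0)$ the result is as follows.

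| Range of $c$ | Number of winner sequences (a.s.) | Last disagreement |
|---|---|---|
| $c\le1/\rho$ | a continuum | $T=\infty$ a.s. |
| $1/\rho<c<1/\lambda$ | finite | $0<P(T=\infty)<1$ |
| $c=1/\lambda$ | finite | $P(T\ge n)\asymp1/\log n$ |
| $c>1/\lambda$ | finite | $P(T\ge n)\asymp n^{1-c\lambda}$ |

Here $\asymp$ means equality up to positive constant factors. More generally, for all rates satisfying (H3) below, and in particular whenever $\varepsilon_n=O(1/n)$, we prove

$$P(T\ge n)\ge\frac{\kappa}{B_n},\qquad B_n:=\sum_{k\le n}\varepsilon_k^2e^{\lambda t_k},$$

with $\kappa>0$. This is sharp when $n\varepsilon_n$ has a finite positive limit.

The guiding picture is that a disagreement separates two runs by about $\varepsilon_n$, and that this gap causes further disagreements while it decays. The criterion in terms of $B_n$ and the recursion in section 3.2 are modelled on the theory of branching processes in varying environment, due to Agresti [1] and Kersting [7]. Our disagreements do not reproduce independently, so we do not use their theorems. Enclosing all runs between two extreme ones is the familiar device of monotone coupling [8].

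Section 2 treats the first threshold and section 3 the second.

## 2. Stability of the Winner

### 2.1. Conventions and Assumptions

Let $F^+=\{0<x_1<\dots<x_N<1\}$, let $K$ be its closure, and let $F^-$ be the set with the reverse ordering. Vectors are compared coordinatewise and $|\cdot|$ is the maximum norm. The extreme states of $K$ are $x^-=(0,\dots,0)$ and $x^+=(1,\dots,1)$. For $1\le j<N$ put $m_j(x)=(x_j+x_{j+1})/2$. On $K$ the winner is

$$w(x,v)=1+\#\{j:\ m_j(x)<v\}.\tag{2}$$

This is the generalized winner of [10] for the increasing ordering.

We write $X^n(x)$ and $w_n(x)$ for the weights and winners of the run started at $x$. All runs use the same stimuli, and $\mathcal F_n=\sigma(v_0,\dots,v_{n-1})$. Set

$$T(x,y)=\sup\{n:\ w_n(x)\ne w_n(y)\},\qquad T=\sup_{x,y\in K}T(x,y),$$

with $T(x,y)=-1$ if there is no such $n$.

The mean differential equation is $\dot x=h(x)$, where, with $m_0=0$ and $m_N=1$,

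$$h_i(x)=\sum_{j=1}^N\gamma_{|i-j|}\int_{m_{j-1}(x)}^{m_j(x)}(v-x_i)p(v)\,dv .$$

Put also $R_i(x)=E\gamma_{|i-w(x,v_0)|}$. Both $h$ and $R_i$ are Lipschitz on $K$.

**Assumptions (H1) and (H2) are in force throughout.** Assumption (H3) is mentioned whenever it is used.

* **(H1)** $\gamma_{J+1}<\gamma_J$ for some $J\ge0$ with $N\ge2J+2$.
* **(H2)** $h$ has exactly one zero $x^*$ in $K$, and $x^*\in F^+$. The density is positive and Lipschitz near each $m_j^*=m_j(x^*)$. All eigenvalues of $A=Dh(x^*)$ have negative real part.
* **(H3)** $\sum\varepsilon_n^2e^{at_n}<\infty$ for some $a>0$.

If $\varepsilon_n=O(1/n)$, then $t_n=O(\log n)$ and (H3) holds.

Write $R_i=R_i(x^*)$ and $\rho=\min_iR_i$. The derivative $Dh$ is Lipschitz near $x^*$, and

$$(Az)_i=-R_iz_i+\sum_{j=1}^{N-1}b_{ij}\,p(m_j^*)\,m_j(z),\qquad b_{ij}=(\gamma_{|i-j|}-\gamma_{|i-j-1|})(m_j^*-x_i^*)\ge0 .\tag{3}$$

We have $b_{ij}>0$ for $j=i+J$ and for $j=i-J-1$, whenever these indices exist. By (H1), no column of $(b_{ij})$ vanishes.

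Moreover $A$ is irreducible. Its graph links $i$ and $i+J+1$ in both directions, so each residue class modulo $J+1$ is strongly connected. The edges from $i$ to $i+J$, $1\le i\le J+1$, join these classes cyclically.

By the Perron–Frobenius theorem, the eigenvalue of $A$ with largest real part is a real number $-\lambda<0$. It has positive left and right eigenvectors $\ell$ and $r$, and we normalize $\sum\ell_i=1$. Taking $z=r$ in (3) gives $(R_i-\lambda)r_i>0$ for all $i$. Hence

$$0<\lambda<\rho .$$

**Log-concave stimuli.** Suppose $p>0$ on $(0,1)$, and $\log p$ is strictly concave, or concave with $p(0+)+p(1-)>0$. Then (H1) implies (H2). Uniqueness of the zero is proved in [3], and zeros lie in $F^+$ by [10, Lemma 4].

For stability we recall the row-sum argument of [3]. Put $\psi=(\log p)'$. Integration by parts and $h(x^*)=0$ show that the $i$-th row sum of $A$ is

$$\int_0^1\gamma_{|i-w(x^*,v)|}(v-x_i^*)\big(\psi(v)-\psi(x_i^*)\big)p(v)\,dv-\gamma_{i-1}x_i^*p(0+)-\gamma_{N-i}(1-x_i^*)p(1-)\le0 .$$

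Equality for $i=1$ would force both $p(0+)=0$ and constancy of $\psi$ on $(0,m_1^*)$, which is impossible. Pairing the row sums with $\ell$ gives $\lambda>0$.

Below, $C$ and $\kappa$ are positive deterministic constants that may change from line to line. They may depend on the model, the rates and the initial states, but not on time. We often use *Lévy's lemma*: if $U_n\in[0,1]$ is $\mathcal F_{n+1}$-measurable, then a.s. $\sum U_n$ and $\sum E[U_n|\mathcal F_n]$ converge or diverge together.

### 2.2. Comparison of Two Runs

Our first lemma is a pathwise form of the cooperativity used in [9, 3].

**Lemma 1.** *Let $x\le y$ in $K$, and let $x',y'$ be their updates with stimulus $v$ and rate $\varepsilon$. Put $g_i=\gamma_{|i-w(x,v)|}$ and $\tilde g_i=\gamma_{|i-w(y,v)|}$. Then $x',y'\in K$, $w(x,v)\ge w(y,v)$, and*

$$y_i'-x_i'=\big(1-\varepsilon\max(g_i,\tilde g_i)\big)(y_i-x_i)+\varepsilon u_i,\tag{4}$$

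*where $u_i=(\tilde g_i-g_i)_+(v-x_i)+(g_i-\tilde g_i)_+(y_i-v)\in[0,1]$. In particular $x'\le y'$.*

*Proof.* Let $w=w(x,v)$. Then $x_i<v$ for $i<w$, and $x_i\ge v$ for $i>w$. Also $x_i'-v=(1-\varepsilon g_i)(x_i-v)$, and the positive factors $1-\varepsilon g_i$ do not decrease as $i$ moves away from $w$. Treating $i<w$ and $i\ge w$ separately gives $x_i'\le x_{i+1}'$. Thus $x'\in K$, and likewise $y'\in K$.

The inequality between the winners follows from (2), and (4) follows by subtracting the updates. If $\tilde g_i>g_i$, then $i<w(x,v)$, so $x_i<v$. If $g_i>\tilde g_i$, then $i>w(y,v)$, so $y_i\ge v$. Hence $u_i\in[0,1]$. $\square$

Every run therefore lies between the runs from $x^-$ and $x^+$, and so do its winners. In particular $T=T(x^-,x^+)$, and

$$e_n:=\max_{x\in K}|X^n(x)-x^*|$$

is attained at $x^-$ or $x^+$.

**Lemma 2.** *Almost surely $e_n\to0$. Under (H3) there is $\delta>0$ with the following property. Let $G_n=\{e_n\le e^{-\delta t_n}\}$, and let $L$ be the last $n$ at which $G_n$ fails, with $L=0$ if there is none. Then $L<\infty$ a.s., and for every $q>0$,*

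$$P(L\ge n)\le E[e^{\lambda t_L};L\ge n]\le C_qe^{-qt_n}.\tag{5}$$

*Proof.* The map $x\mapsto x+\varepsilon h(x)$ is the mean of the update, so it preserves $K$ and the order. By Euler approximation, so does the flow $\varphi_t$ of $h$.

As usual for monotone systems [11], $\varphi_t(x^-)$ increases and $\varphi_t(x^+)$ decreases with $t$. Their limits are zeros of $h$, so $\varphi_t\to x^*$ uniformly on $K$. Together with local exponential stability, this gives a $\tau>0$ such that $|\varphi_t(x)-x^*|\le\frac12|x-x^*|$ for all $t\ge\tau$ and $x\in K$.

Put $k_0=0$ and $k_{m+1}=\min\{n:t_n\ge t_{k_m}+\tau\}$. For either extreme run define the bounded martingale differences $\xi_n=(X^{n+1}-X^n)/\varepsilon_n-h(X^n)$, and

$$\zeta_m=\max_{k_m\le n\le k_{m+1}}\Big|\sum_{k=k_m}^{n-1}\varepsilon_k\xi_k\Big|+\sum_{k=k_m}^{k_{m+1}-1}\varepsilon_k^2,\qquad a_m=|X^{k_m}-x^*|.$$

Each block has length at most $\tau+1$ on the time scale $t_n$. By Gronwall's inequality, throughout the block the run stays within $C\zeta_m$ of the flow started at $X^{k_m}$. Thus, for every sequence of stimuli,

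$$a_{m+1}\le\tfrac12a_m+C\zeta_m,\qquad\max_{k_m\le n\le k_{m+1}}|X^n-x^*|\le C(a_m+\zeta_m).\tag{6}$$

Since $\sum\varepsilon_n^2<\infty$, we have $\zeta_m\to0$ a.s. This proves the first claim.

Under (H3), the inequalities of Doob and Burkholder give $\|\zeta_m\|_q\le C_qe^{-at_{k_m}/2}$ for $q\ge2$. Choose $\delta>0$ with $4\delta\le a$ and $e^{2\delta(\tau+1)}\le3/2$. By induction, (6) gives $\|a_m\|_q\le C_qe^{-2\delta t_{k_m}}$.

By (6) and Markov's inequality, the probability that $G_n$ fails somewhere in block $m$ is at most $C_qe^{-q\delta t_{k_m}}$. As $q$ is arbitrary and $t_{k_m}\ge m\tau$, all exponential moments of $t_L$ are finite. This gives (5). $\square$

For $x\le y$ in $K$ with $x\ne y$, we use the notation

$$\Delta^n=X^n(y)-X^n(x),\qquad D_n=\langle\ell,\Delta^n\rangle,\qquad M_n=\{w_n(x)\ne w_n(y)\},$$

$$\pi_n=P(M_n|\mathcal F_n),\qquad\mu_n=E[D_{n+1}|\mathcal F_n]/D_n .$$

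By Lemma 1, $\Delta^n\ge0$ and $0<D_n\le\min(1,2e_n)$. Also $D_n\asymp|\Delta^n|$.

**Lemma 3.**

(i) *$(1-\varepsilon_n)D_n\le D_{n+1}\le D_n+\varepsilon_n1_{M_n}$, $\ \pi_n\le CD_n$, and $\operatorname{Var}(D_{n+1}|\mathcal F_n)\le C\varepsilon_n^2D_n$.*

(ii) *$|\log\mu_n+\lambda\varepsilon_n|\le C(\varepsilon_ne_n+\varepsilon_n^2)$.*

(iii) *There is $\eta_0>0$ such that, whenever $e_n\le\eta_0$,*

$$\pi_n\ge\kappa D_n,\qquad D_{n+1}\ge D_n+\kappa\varepsilon_n\ \text{ on }M_n,\qquad\operatorname{Var}(D_{n+1}|\mathcal F_n)\ge\kappa\varepsilon_n^2D_n .$$

*Proof.* The event $M_n$ occurs exactly when $v_n$ lies in one of the intervals $(m_j(X^n(x)),m_j(X^n(y))]$. The sum of their lengths is comparable to $D_n$. Together with (4), this gives the first two assertions of (i). The third follows from $|D_{n+1}-D_n|\le\varepsilon_n(D_n+1_{M_n})$.

Next, $h(X^n(y))-h(X^n(x))=A\Delta^n+O(e_nD_n)$. For small $e_n$ this holds because $Dh$ is Lipschitz near $x^*$, and otherwise because $h$ is Lipschitz. Hence $\mu_n=1-\lambda\varepsilon_n+O(\varepsilon_ne_n)$. Since $\mu_n\ge1-\varepsilon_0$, we obtain (ii).

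If $e_n$ is small, the intervals are disjoint and $p\ge\kappa$ on them, so $\pi_n\ge\kappa D_n$. When $v_n$ lies in the $j$-th interval, the winners are $j+1$ and $j$, and $u_i=b_{ij}+O(e_n)$ in (4). No column of $(b_{ij})$ vanishes and $D_n\le2e_n$, so $D_{n+1}-D_n\ge\kappa\varepsilon_n$. The conditional variance is then at least $\kappa\varepsilon_n^2D_n-C\varepsilon_n^2D_n^2$. Decreasing $\eta_0$ proves (iii). $\square$

Under (H3), part (ii) gives a deterministic summable sequence $\omega_n=C(\varepsilon_ne^{-\delta t_n}+\varepsilon_n^2)$ such that

$$|\log\mu_n+\lambda\varepsilon_n|\le\omega_n\quad\text{on }G_n .\tag{7}$$

### 2.3. Proof of Stability

Put $\Pi_i^n(x)=\prod_{k<n}(1-\varepsilon_k\gamma_{|i-w_k(x)|})$. If two initial states $x,y$, comparable or not, have the same first $n$ winners, then

$$X_i^n(y)-X_i^n(x)=\Pi_i^n(x)(y_i-x_i).\tag{8}$$

**Lemma 4.** *Assume (H3). Almost surely, $e^{R_it_n}\Pi_i^n(x)$ converges to a finite positive limit for every $i$ and every $x\in K$, and it is bounded uniformly in $n$ and $x$.*

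*Proof.* For $x=x^-$, its logarithm equals

$$-\sum_{k<n}\varepsilon_k\big(\gamma_{|i-w_k|}-R_i(X^k)\big)-\sum_{k<n}\varepsilon_k\big(R_i(X^k)-R_i\big)+\sum_{k<n}O(\varepsilon_k^2).$$

The first sum is an $L^2$-bounded martingale. The second converges absolutely, because $\sum\varepsilon_ke_k<\infty$ a.s. by Lemma 2.

Let $M_k$ refer to the pair $x^-,x^+$. Passing from $x^-$ to any other $x$ changes the logarithm of the $k$-th factor by at most $C\varepsilon_k1_{M_k}$. Since $\pi_k\le Ce_k$, Lévy's lemma gives $\sum\varepsilon_k1_{M_k}<\infty$ a.s. $\square$

Define

$$S=\Big\{i:\ \sum_ne^{-R_it_n}=\infty\Big\},\qquad\mathcal C(x)=\{y\in K:\ w_n(y)=w_n(x)\text{ for all }n\}.$$

For $\varepsilon_n=c/(n+n_0)$ we have $S=\{i:cR_i\le1\}$, which is empty exactly when $c>1/\rho$.

**Theorem 1.** *Assume (H3) and fix $x\in K$. Almost surely:*

(i) *There is $\eta>0$ such that $\mathcal C(x)$ contains every $y\in K$ with $|y-x|<\eta$ and $y_i=x_i$ for all $i\in S$.*

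(ii) *If the $R_i$ are not all equal, every $y\in\mathcal C(x)$ has $y_i=x_i$ for all $i\in S$. If they are all equal and $S\ne\emptyset$, then $\mathcal C(x)$ lies on a line.*

Thus, for $x\in F^+$ and $R_i$ not all equal, the stimuli and the winners determine the initial weight of neuron $i$ exactly when $i\in S$.

*Proof.* Write $X^n=X^n(x)$ and $\Pi_i^n=\Pi_i^n(x)$.

(i) We may suppose that some $i$ lies outside $S$. Let $\rho'=\min_{i\notin S}R_i$ and $d_n=\min_j|v_n-m_j(X^n)|$. Then $d_n>0$ a.s., and the probabilities $P(d_n\le e^{-\rho't_n})\le Ce^{-\rho't_n}$ are summable. By the Borel–Cantelli lemma and Lemma 4, there is a random $\eta>0$ with $\eta\Pi_i^n<d_n$ for all $n$ and all $i\notin S$.

If $y$ is as in (i) and shares the first $n$ winners with $x$, then (8) shows that its midpoints at time $n$ differ from those of $X^n$ by less than $d_n$. So it shares the next winner as well. This is the induction of [10], now with one $\eta$ for all times.

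(ii) By Lévy's lemma, the following holds a.s. for all $j$, all $i\in S$ and all rational $b>0$. The difference $v_n-m_j(X^n)$ lies infinitely often in $(0,be^{-R_it_n})$, and infinitely often in $(-be^{-R_it_n},0)$.

Let $y=x+z\in\mathcal C(x)$, with $z_i\ne0$ for some $i\in S$. Put $R=\min\{R_l:z_l\ne0\}$. This minimum is attained at an index in $S$. By Lemma 4, the limits

$$c_l=\lim_ne^{Rt_n}\Pi_l^nz_l$$

exist, and $c_l\ne0$ exactly when $z_l\ne0$ and $R_l=R$.

The $j$-th midpoints of the two runs differ by $\frac12e^{-Rt_n}(c_j+c_{j+1}+o(1))$, and $v_n$ never lies strictly between them. Hence $c_j+c_{j+1}=0$ for every $j$. Since some $c_l$ is nonzero, all are. So all $R_l$ are equal, and the ratios $z_{j+1}/z_j=-\lim\Pi_j^n/\Pi_{j+1}^n$ do not depend on $y$. $\square$

The result carries over to unordered initial states, which is the setting of [10, Lemma 1].

**Corollary 1.** *Assume (H3), and let $x\in(0,1)^N$ have distinct coordinates in any order. Almost surely on the event that its run reaches $F^+\cup F^-$, the set of $y\in[0,1]^N$ with the same winners as $x$ at all times is a neighborhood of $x$ if $S=\emptyset$, and is Lebesgue null otherwise.*

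*Proof.* Since the stimuli have a density, a.s. the weights of the run stay distinct and each winner is unique. So for every $n$, all $y$ near $x$ share its first $n$ winners. On the set of all $y$ sharing them, (8) shows that $y\mapsto X^n(y)$ is the restriction of an invertible affine map.

By the symmetry $i\mapsto N+1-i$, we may suppose that the run enters $F^+$ at time $n$. For each $k\ge n$, apply Theorem 1 conditionally on $\mathcal F_k$ to $X^k(x)$ and the shifted rates. The shift does not change $S$. Ties for $y$ may be broken arbitrarily, since that proof uses only strict inequalities.

Part (i) with $k=n$ gives the first assertion. If $y$ has the same winners for ever, then $X^k(y)-X^k(x)\to0$, so $X^k(y)\in F^+$ for some $k\ge n$. When $S\neq\emptyset$, part (ii) therefore places $y$ in one of countably many hyperplanes. $\square$

There is also a statement about all ordered initial states at once.

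**Theorem 2.** *Assume (H3).*

(i) *If $S=\emptyset$, then a.s. the states $x\in K$ produce only finitely many distinct winner sequences.*

(ii) *If $S\ne\emptyset$, then a.s. $T(x,y)=\infty$ for all $x,y\in K$ with $x_i<y_i$ for every $i$. In particular there is a continuum of winner sequences.*

*Proof.* (i) Let $\nu_n$ be the number of words $(w_0(x),\dots,w_{n-1}(x))$, $x\in K$, and put $\bar\Pi_n=\max_{i,x}\Pi_i^n(x)$. Each word is specified by finitely many linear inequalities in $x,v_0,\dots,v_{n-1}$, so these variables are $\mathcal F_n$-measurable.

Fix a word. By (8), as $x$ ranges over the states producing it, $m_j(X^n(x))$ stays in a closed interval of length at most $\bar\Pi_n$. By (2), the number of continuations of the word is at most one plus the number of these $N-1$ intervals that contain $v_n$. Hence

$$E[\nu_{n+1}|\mathcal F_n]\le(1+C\bar\Pi_n)\nu_n .$$

So $\nu_n/\prod_{k<n}(1+C\bar\Pi_k)$ is a nonnegative supermartingale. Lemma 4 gives $\sum\bar\Pi_k<\infty$ a.s., and therefore $\sup_n\nu_n<\infty$ a.s.

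(ii) By Lemma 1 it suffices to treat pairs with rational coordinates. Fix one. By (4), $\Delta_i^n>0$ for all $i$ and $n$. On $\{T(x,y)<\infty\}$, (8) and Lemma 4 give $\liminf e^{\rho t_n}D_n>0$. Then $\sum\pi_n=\infty$ by Lemma 3(iii), and Lévy's lemma gives infinitely many disagreements. So this event is null. $\square$

## 3. Almost Sure Agreement

### 3.1. The Lower Bound

Fix $x\le y$ in $K$ with $x\ne y$.

**Lemma 5.** *Assume (H3). For $s\ge0$ let $\sigma$ be the first $k\ge s$ at which $G_k$ fails, and put*

$$Z_n=D_{n\wedge\sigma}\Big/\prod_{k=s}^{(n\wedge\sigma)-1}\mu_k,\qquad n\ge s .$$

*Then $Z$ is a nonnegative martingale. With constants independent of $s$ and $n$,*

$$Z_n\asymp e^{\lambda(t_n-t_s)}D_n\qquad(s\le n\le\sigma),\tag{9}$$

$$E[Z_n^2|\mathcal F_s]\le D_s^2+CD_s\sum_{k=s}^{n-1}\varepsilon_k^2e^{\lambda(t_k-t_s)}.\tag{10}$$

*Proof.* The martingale property is the definition of $\mu_k$, and (9) follows from (7). Lemma 3(i) and (9) give $\operatorname{Var}(Z_{k+1}|\mathcal F_k)\le C\varepsilon_k^2e^{\lambda(t_k-t_s)}Z_k$. Summing proves (10). $\square$

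**Theorem 3.** *Assume (H3), and let $x\le y$ in $K$ with $x\ne y$. There is $\kappa>0$ such that*

$$P\big(T(x,y)\ge n\big)\ge\kappa/B_n\qquad\text{for all }n\ge0 .$$

*In particular, if $\sum\varepsilon_n^2e^{\lambda t_n}<\infty$, the two runs disagree infinitely often with positive probability. This is the case whenever $\limsup n\varepsilon_n<1/\lambda$.*

*Proof.* By Lemma 3(i) and $\sum\varepsilon_k^2<\infty$,

$$D_k\ge\kappa e^{-(t_k-t_n)}D_n\qquad(k\ge n).\tag{11}$$

Thus $EZ_n=ED_s\ge\kappa e^{-t_s}$. If $\sigma<\infty$, then $L\ge\sigma\ge s$. So (9) and (5) give

$$E[Z_n;\sigma\le n]\le CE[e^{\lambda t_L};L\ge s]\le Ce^{-2t_s}.$$

Fix $s$ so large that $E[Z_n;\sigma>n]\ge\frac12ED_s$ for all $n\ge s$. Constants may now depend on $s$. For $\tilde D_n=D_n1_{\{\sigma>n\}}$, Lemma 5 yields

$$E\tilde D_n\asymp e^{-\lambda t_n},\qquad E\tilde D_n^2\le Ce^{-2\lambda t_n}B_n .$$

Since the rates are non-increasing, $B_n\ge\varepsilon_n\sum_{k\le n}\varepsilon_ke^{\lambda t_k}\ge\kappa\varepsilon_ne^{\lambda t_n}$. The Cauchy–Schwarz inequality now gives

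$$E\frac{D_n}{D_n+\varepsilon_n}\ge\frac{(E\tilde D_n)^2}{E\tilde D_n^2+\varepsilon_nE\tilde D_n}\ge\frac{\kappa}{B_n}.\tag{12}$$

Let $n$ be large and consider the $\lceil1/\varepsilon_n\rceil$ consecutive times $k$ beginning with $n$. For these, $t_k-t_n\le1$. By (11) and Lemma 3(iii), $\pi_k\ge\kappa D_n$ on $G_k$. Given $\mathcal F_n$, the probability that $G_k$ holds and $M_k$ fails at all these times is therefore at most $\exp(-\kappa D_n/\varepsilon_n)$. Consequently

$$P\big(T(x,y)\ge n\big)\ge E\big[1-e^{-\kappa D_n/\varepsilon_n}\big]-P(L\ge n).$$

The first term is at least $\kappa/B_n$ by (12). The second is $o(1/B_n)$ by (5), because $B_n\le Ce^{\lambda t_n}$. This proves the bound for large $n$, and monotonicity of the probability extends it to all $n$.

Finally, if $\limsup n\varepsilon_n<1/\lambda$, then $e^{\lambda t_n}=O(n^b)$ for some $b<1$, so $B_n$ is bounded. $\square$

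### 3.2. The Upper Bound

In this subsection the notation of Lemma 3 refers to the pair $x^-,x^+$.

**Lemma 6.** *Suppose $n\varepsilon_n\to c<\infty$ with $c\rho>1$. Then for large $n$,*

$$P(T\ge n)\le CE[1-e^{-nD_n}]+P(L\ge n).$$

*Proof.* Fix $1<\beta<c\rho$. For large $k$, on $G_k$,

$$E[\Delta_i^{k+1}1_{M_k^c}|\mathcal F_k]\le\big(1-\varepsilon_kR_i(X^k(x^-))\big)\Delta_i^k\le(1-\beta/k)\Delta_i^k .$$

Let $H_k$ be the event that $G_l$ holds and $M_l$ fails for all $n\le l<k$. Iteration gives $E[D_k1_{H_k}|\mathcal F_n]\le(n/k)^\beta D_n$. Since $\pi_k\le CD_k$,

$$P\Big(\bigcup_{k\ge n}(H_k\cap M_k)\Big|\mathcal F_n\Big)\le\min(1,CnD_n)\le C(1-e^{-nD_n}).$$

The event $\{T\ge n\}$ is contained in this union together with $\{L\ge n\}$. $\square$

**Theorem 4.**

(i) *If $n\varepsilon_n\to c\in(0,\infty)$, then $P(T\ge n)\asymp1/B_n$. In particular, $T<\infty$ a.s. if and only if $\sum\varepsilon_n^2e^{\lambda t_n}=\infty$.*

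(ii) *If $\liminf n\varepsilon_n>1/\lambda$, then $T<\infty$ a.s., whether or not (H3) holds. This covers rates of order $n^{-b}$ with $\frac12<b<1$.*

*Proof.* (i) Theorem 3 gives the lower bound. If $c\lambda<1$, then $B_n$ is bounded and the upper bound is trivial. Suppose $c\lambda\ge1$, so that $c\rho>1$. By (5), $P(L\ge k)=O(k^{-q})$ for every $q$. By Lemma 6 it remains to prove

$$E[1-e^{-nD_n}]\le C/B_n .\tag{13}$$

Put $\bar\mu_k=\exp(-\lambda\varepsilon_k+\omega_k)=1-(c\lambda+o(1))/k$. For large $k$ we have $\bar\mu_k\le1$, and $\mu_k\le\bar\mu_k$ on $G_k$.

Let $0<\theta\le k+1$. The variable $\theta(D_{k+1}-\mu_kD_k)$ has conditional mean zero and is bounded by the constant $2\sup_l(l+1)\varepsilon_l$. On any fixed bounded interval, $e^{-z}\ge1-z+\kappa z^2$. Lemma 3(iii) therefore gives a constant $\alpha>0$ such that, for all large $k$, on $G_k$,

$$E[e^{-\theta D_{k+1}}|\mathcal F_k]\ge\exp\big(-(\bar\mu_k\theta-\alpha\varepsilon_k^2\theta^2)D_k\big).\tag{14}$$

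Fix a large $s$. For $n>s$, set $\theta_n=n$ and define backwards

$$\frac1{\theta_k}=\frac1{\bar\mu_k\theta_{k+1}}+\alpha\varepsilon_k^2,\qquad s\le k<n .\tag{15}$$

We claim that $\theta_k\le k$. Indeed, if $\theta_{k+1}\le k+1$, then

$$\frac k{\theta_k}\ge\frac k{(k+1)\bar\mu_k}+\alpha k\varepsilon_k^2=1+\frac{c\lambda-1+\alpha c^2+o(1)}k\ge1,$$

provided $s$ is large enough, independently of $n$. So (14) applies with $\theta=\theta_{k+1}$.

From (15), $\theta_k\ge\bar\mu_k\theta_{k+1}-\alpha\varepsilon_k^2\theta_{k+1}^2$. Put $f_k=E[1-e^{-\theta_kD_k}]$. Using (14) on $G_k$, and $D_{k+1}\le1$ on its complement, we get

$$f_{k+1}\le f_k+\theta_{k+1}P(L\ge k),\qquad f_s\le\theta_s .$$

Also $\theta_{k+1}/\theta_k=1/\bar\mu_k+\alpha\varepsilon_k^2\theta_{k+1}\le1+C/k$, so $\theta_{k+1}\le C\theta_sk^C$. Summing over $k$ gives $f_n\le C\theta_s$. Finally, iterating (15),

$$\frac1{\theta_s}\ge\alpha\sum_{k=s}^{n-1}\varepsilon_k^2\prod_{l=s}^{k-1}\bar\mu_l^{-1}\ge\kappa\sum_{k=s}^{n-1}\varepsilon_k^2e^{\lambda t_k}\ge\kappa B_n .$$

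This proves (13).

(ii) The nonnegative martingale $D_n/\prod_{k<n}\mu_k$ is a.s. bounded. By Lemmas 2 and 3(ii), $\log\mu_k=-(\lambda+o(1))\varepsilon_k$ a.s. Hence a.s. $D_n=O(n^{-\beta})$ for some $\beta>1$. So $\sum\pi_n<\infty$, and Lévy's lemma gives $T<\infty$. $\square$

### 3.3. Between the Thresholds

We now show that both outcomes occur between the thresholds, and that each has its own rate of decay.

**Theorem 5.** *Suppose $n\varepsilon_n\to c\in(0,\infty)$, and let $x\le y$ in $K$ with $x\ne y$.*

(i) *If $1/\rho<c<1/\lambda$, then $0<P(T(x,y)=\infty)<1$.*

(ii) *Almost surely on $\{T(x,y)<\infty\}$, each $e^{R_it_n}\Delta_i^n$ has a finite limit, which is positive if $x_i<y_i$.*

(iii) *If $c<1/\lambda$, then a.s. on $\{T(x,y)=\infty\}$, $e^{\lambda t_n}D_n$ has a finite positive limit.*

*Proof.* (i) By Theorem 3 it suffices to show that $P(T<\infty)>0$, so we work with the pair $x^-,x^+$. Fix $\rho'<\rho$ with $c\rho'>1$, and take $s$ large.

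Define a law $Q$ as follows. Draw the first $s$ stimuli conditionally on $G_s$. Draw each later $v_k$ from its usual law conditioned on $M_k^c$. Under $Q$, the sequence $D_k$ is non-increasing for $k\ge s$. Thus $\pi_k\le CD_s\le Ce^{-\delta t_s}\le\frac12$, and $Q$ is well defined.

The conditioning changes the law of $v_k$ by $\pi_k$ in total variation. In the proof of Lemma 2, each $\xi_k$ with $k\ge s$ is therefore a bounded $Q$-martingale difference plus a term of size at most $Ce^{-\delta t_s}$. The pathwise inequality (6) gives $\limsup e_k\le Ce^{-\delta t_s}$, $Q$-a.s., with $C$ independent of $s$.

For $s$ large enough it follows that, $Q$-a.s., the conditional mean $E_Q[\gamma_{|i-w_k|}|\mathcal F_k]$ eventually exceeds $\rho'$ for every $i$. The series $\sum\varepsilon_k(\gamma_{|i-w_k|}-E_Q[\gamma_{|i-w_k|}|\mathcal F_k])$ converges $Q$-a.s. Hence $D_k=O(e^{-\rho't_k})$ and $\sum\pi_k<\infty$, $Q$-a.s. By the definition of $Q$,

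$$P\big(G_s\text{ and no disagreement at any time }k\ge s\big)=P(G_s)\,E_Q\prod_{k\ge s}(1-\pi_k)>0 .$$

(ii) Apply (8) after the last disagreement, and use Lemma 4. Positivity follows from (4).

(iii) The martingale $D_n/\prod_{k<n}\mu_k$ converges. By (7) and $L<\infty$, the limit $W=\lim e^{\lambda t_n}D_n$ exists and is finite a.s.

Since $c\lambda<1$, we have $\sum_{k\ge s}\varepsilon_k^2e^{\lambda(t_k-t_s)}\le C\varepsilon_s$. By (10), the martingale $Z$ of Lemma 5 is bounded in $L^2$, and the Cauchy–Schwarz inequality gives $P(Z_\infty>0|\mathcal F_s)\ge D_s/(D_s+C\varepsilon_s)$. By (9), $Z_\infty>0$ implies $W>0$ or $L\ge s$. Therefore

$$P(W>0|\mathcal F_s)\ge\frac{D_s}{D_s+C\varepsilon_s}-P(L\ge s|\mathcal F_s).$$

As $s\to\infty$, the left side tends a.s. to $1_{\{W>0\}}$. The last term tends a.s. to zero, because $\sum_sP(L\ge s)<\infty$. On $\{T(x,y)=\infty\}$, Lemma 3(iii) gives $D_s\ge\kappa\varepsilon_s$ infinitely often. Hence $W>0$ a.s. on this event. $\square$

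For $\varepsilon_n=c/(n+n_0)$ with $n_0>c$, we have $e^{t_n}\asymp n^c$. So $B_n$ has order $1$, $\log n$ or $n^{c\lambda-1}$ according as $c\lambda$ is less than, equal to or greater than $1$. Theorems 2, 4 and 5 now give the table of section 1.

Two examples with uniform stimuli make the thresholds explicit.

* **Two neighbors** ($\gamma_1=1$, $\gamma_2=0$) **and $N=4$.** Here $x^*=(\frac14,\frac7{20},\frac{13}{20},\frac34)$ and $\rho=\frac12$. On vectors $(z_1,z_2,z_2,z_1)$, the matrix $A$ acts as
$$\begin{pmatrix}-1/2&1/4\\7/40&-21/40\end{pmatrix}.$$
Thus $\lambda=(41-\sqrt{281})/80$, and the thresholds are $c=2$ and $c\approx3.30$.

* **No neighbors** ($\gamma_1=0$). Here $x_i^*=(2i-1)/(2N)$, $R_i=1/N$, and $(Az)_i=(z_{i-1}-2z_i+z_{i+1})/(4N)$ with $z_0=-z_1$ and $z_{N+1}=-z_N$. The positive eigenvector is $\sin(\pi x_i^*)$. The thresholds are
$$\frac1\rho=N,\qquad\frac1\lambda=\frac N{\sin^2(\pi/2N)}\sim\frac{4N^3}{\pi^2}.$$

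The second threshold is not that of the classical central limit theorem [6]. That theorem gives a limit law for $\sqrt n(X^n-x^*)$, independent of the initial state, as soon as $c>1/(2\lambda)$. The limiting variance of the $\ell$-component is proportional to $c^2/(2c\lambda-1)$, and so is smallest at $c=1/\lambda$. At this very value the winners do eventually agree, but Theorem 4 shows that $E\log(2+T)=\infty$.

Two cases remain open. Theorem 2 of [10] allows a degenerate equilibrium, and we do not know the criterion for agreement when $\lambda=0$. For multi-dimensional stimuli Lemma 1 is unavailable, and it is unclear whether the same two thresholds appear.
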